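# The Second-Order Polynomial Stein Discrepancy Determines Convergence of Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial Stein discrepancy (PSD) is a linear-time measure of sample quality. It checks finitely many identities, so it cannot determine convergence in general, and its use with stochastic gradient MCMC has been justified by treating the posterior as Gaussian. We show that no Gaussian approximation is needed. For the stationary laws of stochastic gradient Langevin and Hamiltonian samplers, one quadratic Stein identity controls the identities for all test functions with bounded Hessian, with absolute constants. This holds for every step size, momentum and unbiased finite-variance gradient estimator, and every target with a locally Lipschitz log-density. It follows that second-order PSD determines convergence in total variation, subject only to tightness. Tightness is automatic under a tail condition met even by the Cauchy distribution, on which the kernel Stein discrepancy fails for the same samplers. Under functional inequalities we obtain dimension-free rates, with a matching lower bound in the big data regime. Finally, we show that the structure of the sampler is essential: for arbitrary samples, every Stein test needs exponentially many draws to detect a wrong mean, even for targets with nearly constant Hessian.

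## 1 Introduction

Stochastic gradient Markov chain Monte Carlo (SG-MCMC; Welling and Teh, 2011; Chen et al., 2014) gains speed by converging to a distribution $Q$ that differs from the posterior $P$. Stein discrepancies (Gorham and Mackey, 2015) measure this bias using only samples and the score of $P$. Ideally a discrepancy is *convergence-determining*, meaning that it tends to zero only if $Q$ tends to $P$. The kernel Stein discrepancy (KSD) has this property for suitable kernels and dissipative targets (Gorham and Mackey, 2017; see Liu et al., 2026, for later developments). It uses an infinite-dimensional space of test functions, and its cost is quadratic in the sample size.

Srinivasan et al. (2024) gave up this property in exchange for linear cost. Their polynomial Stein discrepancy (PSD) uses polynomials of degree at most $r$, and for Gaussian $P$ it vanishes exactly when the first $r$ moments agree. They recommend $r=2$ for SG-MCMC, appealing to the Bernstein–von Mises theorem. Their experiments go well beyond this explanation. Second-order PSD selects good step sizes for multimodal posteriors, even without interaction terms, and in one example it succeeds where KSD does not.

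We prove that for SG-MCMC nothing has been given up. Write $p=e^{-U}$ for the density of $P$ on $\mathbb R^d$, and let
$$T(Q)=\mathbb E_Q[x\cdot\nabla U(x)]-d .$$
This is a sum of $d$ terms already computed by second-order PSD, up to a factor $-1/2$. If $Q$ is a stationary law of SG-MCMC and $\mathcal A$ is the Langevin–Stein operator, then
$$|\mathbb E_Q[\mathcal Ag]|\le\sqrt{2T(Q)}+T(Q)\qquad\text{for test functions with }\|\nabla^2g\|_F\le1 .$$
No convexity, continuity of the score or step-size restriction is required (Theorem 1). We deduce that second-order PSD determines convergence in total variation, including for multimodal, non-smooth and heavy-tailed targets (Theorem 2), and we give rates (Theorems 3 and 4). The situation resembles the fourth moment theorem of Nualart and Peccati (2005): within a structured class of laws, one moment decides convergence.

The statistic $T$ is known as an excess configurational temperature, and Wenzel et al. (2020) use it as a necessary check on SG-MCMC. Our results make the check sufficient. The closest earlier bound is due to Durmus et al. (2019). For convex $U$ and no momentum, their argument bounds the Kullback–Leibler (KL) bias by half the step size times the mean squared gradient, which equals $T$ in that case. Without momentum, Taylor expansion also gives a weak-convergence version of Theorem 2 for continuous scores. Neither argument covers momentum, where $T$ can be small although the effective step size is arbitrarily large.

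Robnik et al. (2024) relate another observable, the energy error, to the bias on Gaussian targets. Paulin and Whalley (2026a,b) prove a priori bias bounds for smooth, strongly log-concave targets. Our pairing of a Brenier map with the conditional entropy of the velocity follows Lu (2026), who used it to prove entropy decay in continuous time. Monmarché and Wang (2026) and Bou-Rabee (2026) extend his method to other samplers. We need an inequality that is exact in discrete time and assumes nothing about the shape of $U$.

Section 2 sets out the discrepancy and the samplers. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. Longer proofs are in the appendices.

## 2 Background

Throughout, $U:\mathbb R^d\to\mathbb R$ is locally Lipschitz and $p=e^{-U}$ is a probability density. Statements about $\nabla U$ hold almost everywhere. We write $H$ for differential entropy, $I$ for mutual information, $W_2$ for the quadratic Wasserstein distance, and $\mathrm{TV}(Q,P)=\sup_A|Q(A)-P(A)|$.

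### 2.1 Polynomial Stein Discrepancy

The second-order Langevin–Stein operator is $\mathcal Ag=\Delta g-\nabla g\cdot\nabla U$, and
$$\mathrm{PSD}_r(Q)^2=\sum_{1\le|\alpha|\le r}\big(\mathbb E_Q[\mathcal Ax^\alpha]\big)^2 .$$
Let $\mathrm{PSD}_2^\circ$ be the second-order version without the interaction terms $x_ix_j$, $i\ne j$. Since $\sum_i\mathbb E_Q[\mathcal Ax_i^2]=-2T(Q)$, the Cauchy–Schwarz inequality gives
$$2|T(Q)|/\sqrt d\le\mathrm{PSD}_2^\circ(Q)\le\mathrm{PSD}_2(Q).\tag{1}$$
Any upper bound in terms of $T$ is therefore an upper bound in terms of either version of PSD.

### 2.2 Stochastic Gradient MCMC

Fix $h>0$ and a momentum $c\in[0,1)$, and consider
$$V_k=cV_{k-1}-\tfrac{(1+c)h}{2}\,G_k+\sqrt{1-c^2}\,Z_k,\qquad X_{k+1}=X_k+hV_k .\tag{2}$$
Here $G_k=\nabla U(X_k)+\xi_k$, where $\xi_k=\xi(X_k,\omega_k)$ and $\mathbb E\,\xi(x,\omega_k)=0$ for each $x$. The minibatches $\omega_k$ and the vectors $Z_k\sim\mathcal N(0,I_d)$ are independent i.i.d. sequences. The law of the gradient noise may depend on the position in any way. The effective step size is
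$$\epsilon=\frac{(1+c)h^2}{2(1-c)} .$$

For $c=0$, (2) is stochastic gradient Langevin dynamics (SGLD) with step size $\epsilon$. For $c>0$, it is stochastic gradient Hamiltonian Monte Carlo in its usual momentum form, with learning rate $(1+c)h^2/2$. With exact gradients, it gives the unadjusted Langevin algorithm and the positions of the OBABO splitting.

We call $Q$ an **SG-MCMC limit** for $P$ if it is the law of $X_k$ when the chain $(X_k,V_{k-1})$ is stationary, for some $h$, $c$ and $\xi$. We require that $\mathbb E|G_k|^2<\infty$, that $\mathbb E\log(1+|X_k|)<\infty$, and that the expectations in $\mathrm{PSD}_2(Q)$ exist. For an ergodic chain, $\mathrm{PSD}_2(Q)$ is the almost sure limit of the PSD of a single run.

The entropy that the gradient noise adds to the injected noise is measured by
$$S=2\big\{H\big(Z_k+\sqrt{\epsilon/2}\,\xi_k\mid X_k\big)-H(Z_k)\big\}\ge0 .$$

## 3 A Second Moment Theorem

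### 3.1 Formulation

Our starting point is that an SG-MCMC limit satisfies a Stein *inequality* for every convex function.

**Proposition 1.** *Let $Q$ be an SG-MCMC limit, $X\sim Q$ and $T=T(Q)$. Then $Q$ has a density with finite entropy, and the following hold.*

1. *$\mathbb E_Q[\nabla U]=0$ and $T=\mathbb E|V_k|^2-d$.*
2. *Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and differentiable $Q$-almost everywhere, and put $Y=\nabla f(X)$. If $\mathbb E|X-Y|^2$ and $H(Y)$ are finite, then*
$$\mathbb E[(X-Y)\cdot\nabla U(X)]+H(Y)-H(X)\le T-S .\tag{3}$$

The proof is in Appendix A. Taking $Y=X$ shows that $0\le S\le T$. By part 1, $T$ does not depend on the choice of origin, and it can be estimated without further gradient evaluations.

**Theorem 1.** *Let $Q$ be an SG-MCMC limit. For every $g\in C^2(\mathbb R^d)$ with bounded Hessian and $\nabla g\in L^2(Q)$,*
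$$|\mathbb E_Q[\mathcal Ag]|\le\sqrt{2\,T(Q)\,\mathbb E_Q\|\nabla^2g\|_F^2}+T(Q)\sup_x\|\nabla^2g(x)\|_{\rm op}.$$

*Proof.* Put $b=\sup\|\nabla^2g\|_{\rm op}$ and $v=\mathbb E_Q\|\nabla^2g\|_F^2$. For $|s|b<1$, the function $f=|x|^2/2+sg$ is strongly convex and $\nabla f$ is a diffeomorphism. Hence $H(Y)-H(X)=\mathbb E_Q\log\det(I_d+s\nabla^2g)$. Apply the bound $u-\log(1+u)\le u^2/\{2(1-|u|)\}$ to each eigenvalue of $s\nabla^2g$. Then (3) gives
$$s\,\mathbb E_Q[\mathcal Ag]\le T+\frac{s^2v}{2(1-|s|b)} .$$
Taking $s=\pm1/(b+t)$ with $t>0$ yields $|\mathbb E_Q[\mathcal Ag]|\le bT+tT+v/(2t)$. Minimise over $t$. ∎

### 3.2 Convergence Determination

**Theorem 2.** *Let $Q_1,Q_2,\dots$ be SG-MCMC limits for $P$, with densities $q_j$. The step size, momentum and gradient estimator may vary arbitrarily with $j$.*

1. *If $T(Q_j)\to0$ and $(Q_j)$ is tight, then $\mathrm{TV}(Q_j,P)\to0$.*
2. *If $\liminf_{|x|\to\infty}x\cdot\nabla U(x)>d$, then tightness need not be assumed, and*
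$$T(Q_j)\to0\iff\int\big(1+|x\cdot\nabla U|\big)\,|q_j-p|\,dx\to0 .$$

The proof is in Appendix B. Part 1 applies to every locally Lipschitz potential, including the Rosenbrock target and ReLU network posteriors. The tail condition in part 2 is close to the threshold for integrability of $p$. It holds for finite Gaussian mixtures, for convex $U$, and for every multivariate Student-$t$ distribution.

### 3.3 Convergence of Moments

**Corollary 1.** *Suppose $x\cdot\nabla U\ge a|x|^m-b$ and $|\nabla U|\le b(1+|x|^{m-1})$ for some $a,b>0$ and $m\ge1$. For SG-MCMC limits $Q_j$, the following are equivalent:*

- *(a) $\mathrm{PSD}_2(Q_j)\to0$;*
- *(b) $\mathrm{PSD}_2^\circ(Q_j)\to0$;*
- *(c) $T(Q_j)\to0$;*
- *(d) $\int(1+|x|^m)|q_j-p|\,dx\to0$.*

*In particular, each implies convergence of all moments up to order $m$.*

*Proof.* By (1), (a) implies (b) and (b) implies (c). Theorem 2 shows that (c) implies (d). Finally, for $|\alpha|\le2$ the function $\mathcal Ax^\alpha$ is $O(1+|x|^m)$ and has mean zero under $P$, so (d) implies (a). ∎

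For rates, recall that $P$ satisfies a Poincaré inequality with constant $C$ if $\mathrm{Var}_P(g)\le C\,\mathbb E_P|\nabla g|^2$ for all smooth $g$. It satisfies a log-Sobolev inequality with constant $C$ if $\mathrm{Ent}_P(g^2)\le2C\,\mathbb E_P|\nabla g|^2$.

**Theorem 3.** *Suppose $U+K|x|^2/2$ is convex for some $K\ge0$. Let $Q$ be an SG-MCMC limit with finite second moment.*

1. *Under a Poincaré inequality, $\mathrm{TV}(Q,P)^2\le(2+KC)(T-S)$.*
2. *Under a log-Sobolev inequality, $\mathrm{KL}(Q\|P)\le(2+KC)(T-S)$.*

*If $K=0$, then $\mathrm{KL}(Q\|P)\le T-S$ without either assumption.*

Since $S\ge0$, these bounds hold with the observable $T$ alone. In case 2 we also have $W_2^2(Q,P)\le2C\,\mathrm{KL}(Q\|P)$ (Otto and Villani, 2000). The error in the mean, and in the standard deviation in any direction, is then at most $\sqrt{2C(2+KC)T}$.

When gradient noise is the main source of bias, $S$ cancels $T$ to first order and the bound becomes two-sided.

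**Theorem 4.** *Suppose $\nabla U$ is $L$-Lipschitz and $P$ satisfies a log-Sobolev inequality with constant $C$. Put $\kappa=LC$. Let $Q$ be an SG-MCMC limit with finite second moment, and write $\mathbb E|\xi_k|^2=\sigma^2d$. Assume that, for some $\beta\ge1$ and all $u\in\mathbb R^d$,*
$$\mathbb E[e^{u\cdot\xi_k}\mid X_k]\le e^{\beta\sigma^2|u|^2/2},\qquad\frac{2L}{\sigma^2}\le\epsilon\sigma^2\le\frac1{5\beta^2}.$$
*Then*
$$\frac1{18\kappa^2}\,\frac{T^2}d\le\mathrm{KL}(Q\|P)\le7\beta^2(2+\kappa)\,\frac{T^2}d .$$
*If also $\mathrm{KL}(Q\|P)\le1$, then*
$$\frac{\mathrm{PSD}_2(Q)^2}{100\kappa^2}\le\mathrm{KL}(Q\|P)\le2\beta^2(2+\kappa)\,\mathrm{PSD}_2(Q)^2 .$$

Theorems 3 and 4 are proved in Appendix C. With $N$ observations and minibatches of size $B$, one typically has $L\asymp N$ and $\sigma^2\asymp N^2/B$. The step-size condition then reads $B/N\lesssim\epsilon\sigma^2\lesssim1$. In this range, comparing sampler settings by $T^2/d$ is the same as comparing their KL biases, up to a factor that depends only on $\kappa$ and $\beta$.

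## 4 Examples

The propositions in this section are proved in Appendix D.

### 4.1 First-Order PSD

By Proposition 1, $\mathrm{PSD}_1(Q)=0$ for every SG-MCMC limit, however large its bias. Order two is therefore the smallest order that works. On a stationary run, first-order PSD measures only Monte Carlo error. This is consistent with its preference for the largest step size in the sparse logistic regression of Srinivasan et al. (2024).

### 4.2 Cauchy Target

KSD can fail to detect non-convergence when the score is bounded (Gorham and Mackey, 2017). The failure occurs for SGLD itself, although the Cauchy target satisfies part 2 of Theorem 2.

**Proposition 2.** *Let $P$ be the standard Cauchy distribution. Run SGLD with any $\epsilon>0$ and $\xi_k\sim\mathcal N(0,\sigma^2)$, where $\lambda=1+\epsilon\sigma^2/2\in(1,2)$. There is an SG-MCMC limit $Q_\lambda$, and $\mathrm{TV}(Q_\lambda,P)\to1$ as $\lambda\uparrow2$. For every translation-invariant $C^2$ kernel with $k(x,x)=1$, the usual first-order Langevin KSD satisfies*
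$$\mathrm{KSD}(Q_\lambda)\le\sqrt{8(2-\lambda)},\qquad\text{whereas}\qquad\mathrm{PSD}_2(Q_\lambda)\ge2(\lambda-1).$$

This includes the Gaussian and inverse multiquadric kernels. For this target, PSD determines convergence of SG-MCMC and these KSDs do not.

### 4.3 Arbitrary Samples

One might hope to obtain similar guarantees from near-Gaussianity of $P$ alone. In high dimensions this is impossible for any Stein discrepancy. By a *Stein test* we mean any test, possibly randomised, that sees only $(x^{(i)},\nabla\log p(x^{(i)}))_{i\le n}$, with the $x^{(i)}$ i.i.d. from $Q$.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $\delta\in(0,0.1]$, let $d\to\infty$ and let $n\le e^{d/100}$. Suppose a Stein test has level $\alpha$ when $Q=P=\mathcal N(0,I_d)$. Then it has power at most $\alpha+o(1)$ against some pair $(P,Q)$ with*
$$(1-\delta)I_d\preceq\nabla^2U\preceq(1+\delta)I_d,\qquad|\mathbb E_Q[x]-\mathbb E_P[x]|\ge c_0\delta\sqrt d .$$

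For SG-MCMC limits on the same targets, Theorem 3 bounds the squared error in the mean by $2T/(1-\delta)$.

## 5 Conclusion

Second-order PSD is a reliable measure of SG-MCMC bias because of a property of the sampler. Discretisation and gradient noise cannot lower the conditional entropy of the velocity below its Gaussian value. Their effects therefore cannot cancel in the quadratic Stein identity. This justifies the choice $r=2$, and the omission of interaction terms, far outside the Bernstein–von Mises regime.

The results have three limitations. They concern stationary laws, so burn-in and Monte Carlo error must be assessed separately. The constant $C$ in Theorem 3 is large when modes are well separated. The proof also uses the form of (2), so it does not cover thermostats, reduced injected noise or random reshuffling. Finding the order of PSD that these samplers require, if a finite order suffices, is a natural next question.

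## A Proof of Proposition 1

In all appendices, $\chi$ is a fixed smooth nonincreasing function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We write $\chi_R(x)=\chi(|x|/R)$.

### A.1 An entropy bound for the Fenchel gap

The following lemma is a form of a known lower bound on the entropic transport cost (Chizat et al., 2020; Conforti and Tamanini, 2021). We give a short proof in the generality needed here. It uses the Phragmén–Lindelöf principle, as Coulhon and Sikora (2008) do for heat kernels.

**Lemma 1.** *Let $f$ be proper, convex and lower semicontinuous, with conjugate $f^*$, and let $\Gamma(x,y)=f(x)+f^*(y)-x\cdot y\ge0$. If $X$ and $Y$ have finite entropies, then for every $\tau>0$,*
$$\mathbb E\,\Gamma(X,Y)\ge\frac\tau2\big\{H(X)+H(Y)-2I(X;Y)-d\log(2\pi\tau)\big\}.$$

*Proof.* We first show that, for nonnegative $u,w\in L^2(\mathbb R^d)$,
$$\iint e^{-\Gamma(x,y)/\tau}u(x)w(y)\,dx\,dy\le(2\pi\tau)^{d/2}\|u\|_2\|w\|_2 .\tag{4}$$
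By monotone convergence, we may assume that $u$ and $w$ are bounded, compactly supported, and zero where $f$ and $f^*$, respectively, are infinite. Define
$$F(z)=z^{d/2}\iint e^{-z\Gamma(x,y)}u(x)w(y)\,dx\,dy .$$
Since $\Gamma\ge0$, this function is continuous on $\mathrm{Re}\,z\ge0$, holomorphic in the interior, and $O(|z|^{d/2})$.

For $z=it$, the kernel equals $e^{-itf(x)}e^{itx\cdot y}e^{-itf^*(y)}$. Plancherel's theorem therefore gives $|F(it)|\le(2\pi)^{d/2}\|u\|_2\|w\|_2$. By the Phragmén–Lindelöf principle, the same bound holds on the half-plane. Taking $z=1/\tau$ proves (4).

Now let $\mu$ and $\nu$ be the densities of $X$ and $Y$. We may assume that $\mathbb E\,\Gamma(X,Y)$ and $I(X;Y)$ are finite. Apply the Gibbs variational inequality, relative to $\mu\otimes\nu$, to $-\Gamma/\tau-\frac12\log\mu(x)-\frac12\log\nu(y)$. This gives
$$-\frac{\mathbb E\,\Gamma(X,Y)}\tau+\frac{H(X)+H(Y)}2\le I(X;Y)+\log\iint e^{-\Gamma/\tau}\sqrt{\mu(x)\nu(y)}\,dx\,dy .$$
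By (4), the last term is at most $\frac d2\log(2\pi\tau)$. ∎

### A.2 A stationarity identity

Write $X=X_k$, $X'=X_{k+1}$, $V=V_k$ and $V_-=V_{k-1}$, and drop the index from $G$, $Z$ and $\xi$. By stationarity, $(X,V_-)$ and $(X',V)$ have the same law. Iterating (2) into the past expresses $V$ as a geometrically weighted sum of terms bounded in $L^2$, so $\mathbb E|V|^2<\infty$.

For a function $\phi$ with $\nabla\phi\in L^2(Q)$, define the Taylor remainders
$$r_\phi^+=\phi(X')-\phi(X)-h\nabla\phi(X)\cdot V,\qquad r_\phi^-=\phi(X)-\phi(X')+h\nabla\phi(X')\cdot V .$$
Suppose they are integrable. Then $\phi(X')-\phi(X)$ is integrable. Its mean is zero, as one sees by truncating $\phi$ at $\pm M$ and using dominated convergence. Hence
$$\mathbb E\,r_\phi^+=-h\,\mathbb E[\nabla\phi(X)\cdot V],\qquad\mathbb E\,r_\phi^-=h\,\mathbb E[\nabla\phi(X)\cdot V_-].\tag{5}$$
By (2), $\mathbb E[V-cV_-\mid X]=-\frac{(1+c)h}2\nabla U(X)$. Therefore
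$$\mathbb E\,r_\phi^++c\,\mathbb E\,r_\phi^-=\tfrac{(1+c)h^2}2\,\mathbb E[\nabla\phi(X)\cdot\nabla U(X)].\tag{6}$$

Linear $\phi$ gives $\mathbb E_Q[\nabla U]=0$. Next take the radial function $\phi_R$ with $\nabla\phi_R=\chi_R(x)\,x$. Its Hessian is bounded uniformly in $R$, so both remainders converge in $L^1$ to $h^2|V|^2/2$ as $R\to\infty$. Thus (6) gives $\mathbb E|V|^2=\mathbb E[X\cdot\nabla U(X)]$, which proves part 1.

### A.3 Entropy of the velocity

We have $H(\sqrt{1-c^2}Z)\le H(V\mid X)\le H(V)<\infty$. The vector $X'$ contains an independent Gaussian summand, so $Q$ has a bounded density. Together with the logarithmic moment, this makes $H(X)$ finite.

The map $(x,v)\mapsto(x+hv,v)$ preserves volume, and $H(X')=H(X)$. Hence
$$H(V_-\mid X)=H(V\mid X')=H(V\mid X).$$
Now rewrite (2) as
$$V=cV_-+\sqrt{1-c^2}\,\big(Z-\sqrt{\epsilon/2}\,\xi\big)-\tfrac{(1+c)h}2\nabla U(X).$$
Given $X$, the first two terms are independent and the third is constant. The entropy power inequality (Lieb, 1978) states that, for independent $A$ and $B$,
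$$H\big(cA+\sqrt{1-c^2}B\big)\ge c^2H(A)+(1-c^2)H(B).$$
Applying it conditionally on $X$, and using the symmetry of $Z$, gives
$$H(V\mid X)\ge c^2H(V\mid X)+(1-c^2)\{H(Z)+S/2\}.$$
Since $c<1$, we obtain $H(V\mid X)\ge H(Z)+S/2$. Equivalently,
$$2I(X;X')\le2H(X)-d\log(2\pi eh^2)-S .\tag{7}$$

### A.4 Proof of inequality (3)

Let $Y'=\nabla f(X')$. By convexity,
$$r_f^+=\Gamma(X',Y)\ge0,\qquad r_f^-=\Gamma(X,Y')\ge0 .$$
Their sum is $h(Y'-Y)\cdot V$. This is integrable because $Y'-Y=(Y'-X')-(Y-X)+hV\in L^2$. Hence each remainder is integrable.

By data processing, $I(X';Y)$ and $I(X;Y')$ are at most $I(X;X')$. Lemma 1 with $\tau=h^2$, together with (7), gives
$$\mathbb E\,r_f^\pm\ge\tfrac{h^2}2\{H(Y)-H(X)+d+S\}.$$
Apply (6) to $\phi=|x|^2/2-f$. For this function, $\nabla\phi(X)=X-Y$ and $r_\phi^\pm=h^2|V|^2/2-r_f^\pm$. Using $\mathbb E|V|^2=d+T$, we find
$$\mathbb E[(X-Y)\cdot\nabla U(X)]\le d+T-\{H(Y)-H(X)+d+S\},$$
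which is (3). ∎

## B Proof of Theorem 2

Suppose $T_j=T(Q_j)\to0$, and put $\delta_j=\sqrt{2dT_j}+T_j$. By Theorem 1,
$$\Big|\int(\mathcal Ag)\,q_j\Big|\le\delta_j\sup\|\nabla^2g\|_{\rm op}\qquad\text{for all }g\in C_c^\infty .\tag{8}$$

### B.1 Compactness

We show that $(q_j)$ is precompact in $L^1_{\rm loc}$, using an argument of Allard (1986) and De Philippis and Rindler (2016).

Fix a nonnegative $\zeta\in C_c^\infty$, and define a compactly supported distribution by $\ell_j(\psi)=\int\mathcal A(\zeta\psi)\,q_j$. By (8), $|\ell_j(\psi)|\le O(\delta_j)\|\psi\|_{C^2(\operatorname{supp}\zeta)}$. The Hahn–Banach and Riesz theorems give $\ell_j=\sum_{|\gamma|\le2}\partial^\gamma m_{j,\gamma}$, where the $m_{j,\gamma}$ are signed measures of total variation $O(\delta_j)$.

The product rule reads
$$\mathcal A(\zeta\psi)=\zeta\Delta\psi+\psi\,\mathcal A\zeta+\nabla\psi\cdot(2\nabla\zeta-\zeta\nabla U).$$
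Hence, in the sense of distributions,
$$(1-\Delta)(\zeta q_j)=a_j-\nabla\cdot b_j-\ell_j,$$
where $a_j=(\zeta+\mathcal A\zeta)q_j$ and $b_j=(2\nabla\zeta-\zeta\nabla U)q_j$. These functions are bounded in $L^1$ and supported in a fixed compact set.

Let $J\in W^{1,1}(\mathbb R^d)$ be the convolution kernel of $(1-\Delta)^{-1}$. Write $\zeta q_j=u_j+w_j$, where
$$u_j=J*a_j-\sum_i\partial_iJ*b_{j,i},\qquad w_j=-(1-\Delta)^{-1}\ell_j .$$
By the Kolmogorov–Riesz criterion, $(u_j)$ is precompact in $L^1$. In particular, $w_j\in L^1$.

For $|\gamma|\le2$, the operator $\partial^\gamma(1-\Delta)^{-1}$ is of weak type $(1,1)$ by the Mikhlin multiplier theorem. Apply this to mollifications of $m_{j,\gamma}$ and pass to the limit. It follows that $\{|w_j|>t\}$ has Lebesgue measure $O(\delta_j/t)$, so $w_j\to0$ in measure.

Since $\zeta q_j\ge0$, the negative part satisfies $w_j^-\le|u_j|$. Vitali's theorem gives $\|w_j^-\|_1\to0$. Also $\int w_j=-\ell_j(1)\to0$. Hence $\|w_j\|_1\to0$, and $(\zeta q_j)$ is precompact in $L^1$.

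### B.2 Identification of the limit

Let $q$ be the $L^1_{\rm loc}$ limit of a subsequence. For $g\in C_c^\infty$, the function $\mathcal Ag$ is bounded with compact support, so (8) gives $\int(\mathcal Ag)q=0$. A nonnegative solution of this equation with locally bounded drift lies in $W^{1,s}_{\rm loc}$ for every $s<\infty$ (Bogachev et al., 2001).

Thus $\rho=q/p\in W^{1,2}_{\rm loc}$, and $\int\nabla g\cdot\nabla\rho\,dP=0$ for all compactly supported $g\in W^{1,2}$. Take $g=\chi_R^2/(1+\rho)$ and apply the Cauchy–Schwarz inequality to get
$$\int\chi_R^2\,|\nabla\log(1+\rho)|^2\,dP\le4\int|\nabla\chi_R|^2\,dP=O(R^{-2}).$$
Hence $q=\alpha p$ for a constant $\alpha\in[0,1]$.

If $(Q_j)$ is tight, then $\alpha=1$. Local $L^1$ convergence of probability densities to a probability density is global. Every subsequence therefore has a further subsequence converging to $p$ in $L^1$, which proves part 1.

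### B.3 The tail condition

Put $\psi=x\cdot\nabla U-d$, and suppose $\psi\ge\nu>0$ outside a ball. Then $\psi$ is bounded below. Integration by parts gives
$$\mathbb E_P[\chi_R\psi]=\mathbb E_P[x\cdot\nabla\chi_R]\to0\qquad(R\to\infty).$$
By monotone convergence, $\psi\in L^1(P)$ and $\mathbb E_P[\psi]=0$.

For large $R$,
$$T_j\ge\mathbb E_{Q_j}[\chi_R\psi]+\nu\,\mathbb E_{Q_j}[1-\chi_R].$$
Let $j\to\infty$ along the subsequence of Section B.2, and then let $R\to\infty$. This gives $0\ge\nu(1-\alpha)$. Hence $\alpha=1$ for every subsequential limit, and $q_j\to p$ in $L^1$.

Choose $M$ with $\psi+M\ge1$. The nonnegative functions $(\psi+M)q_j$ converge to $(\psi+M)p$ in $L^1_{\rm loc}$, and their integrals $T_j+M$ converge to its integral $M$. By Scheffé's lemma they converge in $L^1$. This is the forward implication in part 2. The reverse implication follows from $\mathbb E_P[\psi]=0$. ∎

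## C Proofs of Theorems 3 and 4

### C.1 Proof of Theorem 3

In each case $P$ has a finite second moment. Let $R$ be a law with finite second moment and $\mathrm{KL}(R\|P)<\infty$. Since $U$ is bounded below by a quadratic, $\mathbb E_R[U]$ and $H(R)$ are finite.

By Brenier's theorem, there is a convex $f$ such that $Y=\nabla f(X)\sim R$ and $\mathbb E|X-Y|^2=W_2^2(Q,R)$. Convexity of $U+K|x|^2/2$ gives
$$U(X)-U(Y)\le(X-Y)\cdot\nabla U(X)+\tfrac K2|X-Y|^2 .$$
Take expectations, add $H(Y)-H(X)$ and apply (3). The result is
$$\mathrm{KL}(Q\|P)-\mathrm{KL}(R\|P)\le T-S+\tfrac K2W_2^2(Q,R).\tag{9}$$
Taking $R=P$ shows that $\mathrm{KL}(Q\|P)<\infty$. Together with Pinsker's inequality, it also settles the case $K=0$.

Suppose $K>0$. Let $\rho=dQ/dP$, let $\mathcal P_t=e^{t\mathcal A}$ be the Langevin semigroup, and let $R_t$ have density $\mathcal P_t\rho$ with respect to $P$. Put
$$D=\mathrm{KL}(Q\|P)-\mathrm{KL}(R_t\|P).$$
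The curve $R_t$ is the Wasserstein gradient flow of $\mathrm{KL}(\cdot\|P)$, so its squared speed equals the rate at which KL decreases (Ambrosio et al., 2008, Chapter 11). By Cauchy–Schwarz, $W_2^2(Q,R_t)\le tD$. Taking $t=1/K$ and $R=R_t$ in (9) gives
$$D\le2(T-S).\tag{10}$$

Under the log-Sobolev inequality, $D\ge(1-e^{-2t/C})\,\mathrm{KL}(Q\|P)$.

Under the Poincaré inequality we follow Miclo (1997). The inequality $\mathrm{Ent}(g^2)\ge\mathrm{Var}(g)$ holds for $g\ge0$ and any probability measure. Apply it to $g=\sqrt\rho$ and the measure $\mathcal P_t(x,\cdot)$, and integrate over $x\sim P$:
$$D\ge\mathbb E_P[\rho]-\mathbb E_P\big[(\mathcal P_t\sqrt\rho)^2\big]\ge(1-e^{-2t/C})\,\mathrm{Var}_P(\sqrt\rho).$$
Moreover, $\mathrm{Var}_P(\sqrt\rho)=1-(\mathbb E_P\sqrt\rho)^2\ge\mathrm{TV}(Q,P)^2$.

Both claims now follow from (10) and $(1-e^{-s})^{-1}\le1+1/s$, with $s=2/(KC)$. ∎

### C.2 Proof of Theorem 4

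**Upper bound.** Put $\theta=\epsilon\sigma^2$. The assumptions give $L\epsilon\le\theta^2/2$ and $\beta^2\theta\le1/5$.

Since $|r_U^\pm|\le Lh^2|V|^2/2$, identity (6) with $\phi=U$ gives $\mathbb E_Q|\nabla U|^2\le L(d+T)$. Squaring the velocity update in (2) and using (5) gives
$$T=\tfrac\epsilon2\,\mathbb E|G|^2-\tfrac c{1-c}\,\mathbb E\,r_U^- .$$
Now $\mathbb E|G|^2=\sigma^2d+\mathbb E_Q|\nabla U|^2$ and $ch^2/(1-c)\le\epsilon$. Therefore
$$T\le\tfrac12\theta d+L\epsilon(d+T)\le\tfrac12\theta d+\tfrac12\theta^2(d+T).\tag{11}$$
In particular, $T\le d/8$.

Next we bound $S$ from below. Let $\mathcal K(X)$ be the KL divergence from $\mathcal N(0,I_d)$ of the conditional law of $Z+\sqrt{\epsilon/2}\,\xi$ given $X$. Then $S=\theta d/2-2\,\mathbb E\,\mathcal K(X)$. Let $\xi'$ be a conditionally independent copy of $\xi$. We use $\mathrm{KL}\le\log(1+\chi^2)$ and then the sub-Gaussian bound twice, with all expectations conditional on $X$:
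$$e^{\mathcal K(X)}\le\mathbb E\,e^{\epsilon\,\xi\cdot\xi'/2}\le\mathbb E\,e^{\epsilon^2\beta\sigma^2|\xi'|^2/8}=\mathbb E\,e^{\epsilon\sqrt\beta\,\sigma Z\cdot\xi'/2}\le\mathbb E\,e^{\beta^2\theta^2|Z|^2/8}.$$
The last expression equals $(1-\beta^2\theta^2/4)^{-d/2}$, so $\mathcal K(X)\le\beta^2\theta^2d/4$. Hence
$$T\ge S\ge\tfrac12\theta d-\tfrac12\beta^2\theta^2d\ge\tfrac25\theta d .$$
Combining this with (11) yields
$$T-S\le\tfrac{17}{16}\beta^2\theta^2d\le7\beta^2T^2/d .$$
Theorem 3 with $K=L$ gives the upper bound in terms of $T$. Inequality (1) then gives the upper bound in terms of PSD.

**Lower bound.** Write $\mathrm{KL}=\mathrm{KL}(Q\|P)$. Let $(X,Y)$ be an optimal coupling of $Q$ and $P$, and put $\bar Y=Y-\mathbb EY$. Then $\mathbb E|X-Y|^2\le2C\,\mathrm{KL}$. The Poincaré inequality and integration by parts give
$$\mathbb E[\bar Y\bar Y^\top]\preceq CI_d,\qquad\mathbb E_P[\nabla U\nabla U^\top]\preceq LI_d,\qquad\mathbb E[\bar Y\,\nabla U(Y)^\top]=I_d .$$
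In particular, $\kappa\ge1$.

Let $M$ be the symmetric part of $\mathbb E_Q[x\nabla U^\top]-I_d$, and put $\Theta=\nabla U(X)-\nabla U(Y)$. Since $\mathbb E_Q[\nabla U]=0$, every symmetric matrix $A$ satisfies
$$\operatorname{tr}(AM)=\mathbb E\big[(X-Y)^\top A\nabla U(Y)+\bar Y^\top A\Theta+(X-Y)^\top A\Theta\big].$$
Using $|\Theta|\le L|X-Y|$ and Cauchy–Schwarz,
$$|\operatorname{tr}(AM)|\le2\kappa\sqrt{2\,\mathrm{KL}}\,\|A\|_F+2\kappa\,\mathrm{KL}\,\|A\|_{\rm op}.\tag{12}$$

Take $A=I_d$ and put $s=\kappa\sqrt{2\,\mathrm{KL}/d}$. Then $T/d\le2s+s^2$. Since also $T/d\le1$, we have $T/d\le3s$, that is, $T^2/d\le18\kappa^2\,\mathrm{KL}$.

Finally, $\mathrm{PSD}_2^2=4\sum_{i\le j}M_{ij}^2\le4\|M\|_F^2$. If $\mathrm{KL}\le1$, then (12) gives
$$\mathrm{PSD}_2\le4\kappa\big(\sqrt{2\,\mathrm{KL}}+\mathrm{KL}\big)\le10\kappa\sqrt{\mathrm{KL}}.\qquad∎$$

## D Proofs for the Examples

### D.1 Proof of Proposition 2

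Here $U'(x)=2x/(1+x^2)$, and in law the update is $X'=X-\epsilon U'(X)+\sqrt{2\epsilon\lambda}\,Z$. Choose $s$ with $2<s<1+2/\lambda$. By Taylor expansion, the expected one-step change of $(1+x^2)^{s/2}$ is
$$\epsilon s\,\{\lambda(s-1)-2+o(1)\}\,|x|^{s-2}\qquad(|x|\to\infty).$$
The leading coefficient is negative. The Foster–Lyapunov criterion (Meyn and Tweedie, 2009) gives an invariant law $Q_\lambda$ with a finite moment of order $s-2$. It is therefore an SG-MCMC limit.

By Proposition 1, $T=\frac\epsilon2\mathbb E[G^2]\ge\lambda-1$, and $\mathrm{PSD}_2=2T$. Since $xU'(x)=2-2/(1+x^2)$,
$$\mathbb E_{Q_\lambda}\Big[\frac2{1+x^2}\Big]=1-T\le2-\lambda .$$
Thus all mass escapes to infinity as $\lambda\uparrow2$, and $\mathrm{TV}(Q_\lambda,P)\to1$. Since $U'(x)^2\le4/(1+x^2)$, we also have $a:=\mathbb E_{Q_\lambda}|U'|\le\sqrt{2(2-\lambda)}$.

Let $\hat q$ be the characteristic function of $Q_\lambda$. Stationarity gives
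$$|\hat q(t)|\le e^{-\epsilon\lambda t^2}\big(|\hat q(t)|+\epsilon|t|a\big).$$
Since $e^{\epsilon\lambda t^2}-1\ge\epsilon t^2$, it follows that $|t\hat q(t)|\le a$. Let $\Lambda$ be the spectral probability measure of $k$. In the norm of the reproducing kernel Hilbert space,
$$\mathrm{KSD}=\big\|\mathbb E[\partial_xk(X,\cdot)-U'(X)k(X,\cdot)]\big\|\le\Big(\int t^2|\hat q(t)|^2\,\Lambda(dt)\Big)^{1/2}+a\le2a .\qquad∎$$

### D.2 Proof of Proposition 3

The construction adapts the fooling functions used in lower bounds for numerical integration (Hinrichs et al., 2014).

Let $m=\lceil e^{d/40}\rceil$, draw $z_1,\dots,z_m$ independently from $\mathcal N(0,I_d)$, and let $Q_z$ be uniform on these points. Let $E$ be the event that all pairwise distances exceed $\sqrt d$ and the mean of $Q_z$ has norm at most $1$. A chi-squared variable with $d$ degrees of freedom is at most $d/2$ with probability at most $e^{-d/16}$. Hence
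$$\Pr(E^c)\le m^2e^{-d/16}+d/m\to0 .$$

On $E$, and for $\mu\in\mathbb R^d$, define $P_z$ by
$$U(x)=\frac{|x|^2}2-\mu\cdot x+\sum_{j=1}^m\chi\Big(\frac{4|x-z_j|}{\sqrt d}\Big)\,\mu\cdot(x-z_j)+\text{constant}.$$
The summands are supported in disjoint balls of radius $\sqrt d/2$. For an absolute constant $C_0$, their gradients are bounded by $C_0|\mu|$ and their Hessians by $C_0|\mu|/\sqrt d$ in operator norm. Choose $|\mu|=\delta\sqrt d/C_0$. The Hessian bounds in the proposition then hold, and $\nabla U(z_j)=z_j$ for every $j$.

The bound $\nabla^2U\preceq1.1I_d$ implies $p\le(1.1/2\pi)^{d/2}$. Each ball has volume at most $(2\pi e/4)^{d/2}$. The union of the balls therefore has $P_z$-probability at most $m(1.1e/4)^{d/2}\to0$. Since $\mathbb E_{P_z}[\nabla U]=0$, the mean of $P_z$ is $\mu+o(|\mu|)$. For large $d$, it differs from the mean of $Q_z$ by at least $|\mu|/2$. We take $c_0=1/(2C_0)$.

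Under $(P_z,Q_z)$ the test sees $(x^{(i)},-x^{(i)})_{i\le n}$. For every $z$, let $\pi(z)$ be its rejection probability on these data. The $n$ draws have distinct indices except with probability at most $n^2/m\to0$. Given distinct indices, and averaging over $z$, the draws are i.i.d. standard Gaussian. Hence $\mathbb E\,\pi(z)\le\alpha+n^2/m$, and some $z\in E$ satisfies
$$\pi(z)\le\frac{\alpha+n^2/m}{\Pr(E)}=\alpha+o(1).\qquad∎$$
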